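# A Sharp Decay Threshold Between Robust and Uniform Robust Safety for Periodic Lipschitz Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is robustly safe if it remains safe under all perturbations bounded by some positive, state-dependent margin. It is uniformly robustly safe if the margin can be taken constant. Maghenem, Ghanbarpour, and Saoud showed that the two notions coincide when the safe region is bounded. We determine how far this extends to periodic systems in $\mathbb R^n$ for which the region between the initial and unsafe sets is bounded only modulo the periods. For locally Lipschitz right-hand sides, a nonincreasing margin $\omega(|x|)$ with $\int_0^\infty\omega^{n-1}=\infty$ can always be replaced by a constant one. For every $\omega$ with a convergent integral, we construct a $C^1$ counterexample. When $n\ge3$, no vanishing rate suffices for merely continuous right-hand sides, and no rate $|x|^{-\alpha}$ with $\alpha>1/(n-2)$ suffices even for $C^\infty$ ones. As a consequence, a locally Lipschitz system with a bounded safe region that withstands disturbances fading like $t^{-1/n}$ also withstands a persistent disturbance, and this exponent is optimal.

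## 1 Introduction

Let a system be given by the differential inclusion
$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n. \tag{1}$$
It is safe if no solution goes from an initial set $X_o$ to an unsafe set $X_u$. Since an arbitrarily small model error can destroy safety, one usually asks for safety of
$$\Sigma_\epsilon:\quad \dot x\in F(x)+\epsilon(x)\mathbb B, \tag{2}$$
where $\epsilon$ is a continuous positive function, called a margin.

Maghenem, Ghanbarpour, and Saoud [1] distinguish *robust safety*, where any margin is allowed, from *uniform robust safety*, where the margin is constant. Only the latter protects against persistent disturbances. They prove that the first notion implies the second when the complement of $X_u$, or that of $X_o$, is bounded. On unbounded regions, their barrier conditions for uniform robust safety require the inward component of $F$ to stay bounded away from zero. Converse barrier theorems were obtained under a constant margin in [2, 3, 4], and under a state-dependent margin in [5, 6]. In dynamical systems, state-dependent errors on noncompact spaces go back to Hurley [7]. To our knowledge, none of these works relates the *rate* at which a margin decays to the existence of a constant one.

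Without further structure there is no such relation (Remark 1). In this paper, we consider periodic systems, such as a pendulum under a speed limit, whose safe region is unbounded but repeats itself. The two notions still differ there, but a margin that decays slowly enough can be made constant. We locate the threshold.

First, for locally Lipschitz $F$, we prove that a nonincreasing margin $\omega(|x|)$ yields a constant margin whenever
$$\int_0^\infty\omega(r)^{n-1}\,dr=\infty. \tag{3}$$
This relaxes, for such systems, both the boundedness hypothesis and the barrier inequality of [1, Theorem 2]. It also gives a converse barrier theorem whose hypothesis involves only disturbances that fade in time.

Second, we show that (3) cannot be weakened at all. Every rate that violates it is, up to a constant factor, the margin of a periodic $C^1$ system with no constant margin. If $F$ is only continuous and $n\geq3$, the same happens for every rate that tends to zero.

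Finally, for $n\ge 3$ we construct $C^\infty$ counterexamples with margin $c(1+|x|)^{-\alpha}$, for each $\alpha>1/(n-2)$. The critical exponent of the $C^\infty$ class thus lies between $1/(n-1)$ and $1/(n-2)$. We do not determine its exact value.

The closest earlier argument is the bound $C\epsilon^{-D}$ on the length of a shortest $\epsilon$-chain in a compact space of box dimension less than $D$. It is due to Richeson and Wiseman [8], and Wiseman [9] used it to compare chains with strong chains. Our positive result also removes loops, but it does so at a scale that changes along the solution, and it packs arcs rather than points. This produces the integral test and the exponent $n-1$. Our first counterexample uses a curve of equilibria winding at ever finer scales, in the spirit of Whitney's arc [10]. The second uses Moore's encoding of stacks by piecewise affine maps [11] and a counter that is reversible in the sense of Bennett [12].

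Sections 2 and 3 contain the definitions and the known results that we use. Section 4 gives two motivating examples. The integral test is proved in Section 5, and the counterexamples are built in Section 6. Two auxiliary lemmas are in the Appendix.

**Notations.** We write $|x|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $|x|_S$ for the distance from $x$ to a set $S$. The interior, closure, boundary, and Lebesgue measure of $S$ are $\operatorname{int}(S)$, $\operatorname{cl}(S)$, $\partial S$, and $\operatorname{vol}(S)$. A box is a product of nondegenerate compact intervals. The Clarke generalized gradient of $B$ is $\partial_CB$.

## 2 Preliminaries

A solution to $\Sigma$ is a locally absolutely continuous function $\phi$, defined on an interval starting at $0$, with $\dot\phi(t)\in F(\phi(t))$ almost everywhere. We work under the standing assumption of [1].

**Assumption 1.** The map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is upper semicontinuous, with nonempty, compact, convex values.

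The map $F$ is *locally Lipschitz* if each compact set admits a constant $L$ such that $F(x)\subset F(x')+L|x-x'|\mathbb B$ for all $x,x'$ in that set.

## 3 Robust vs Uniform Robust Safety

Throughout, $X_o$ and $X_u$ are nonempty and disjoint.

**Definition 1** ([1]). A continuous $\epsilon:\mathbb R^n\to\mathbb R_{>0}$ is a *margin* if no solution to $\Sigma_\epsilon$ starting in $X_o$ reaches $X_u$. System $\Sigma$ is *robustly safe* if it has a margin, and *uniformly robustly safe* if it has a constant margin.

A *barrier function candidate* is a function $B$ that is nonpositive on $X_o$ and positive on $X_u$. We write $K:=\{x:B(x)\le0\}$ and consider the inequality
$$\langle\zeta,\eta\rangle<0\qquad\forall x\in\partial K,\ \forall\zeta\in\partial_CB(x),\ \forall\eta\in F(x). \tag{4}$$
The following known facts are used only in the corollaries.

**Proposition 1.** Let Assumption 1 hold.

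1. If a locally Lipschitz candidate satisfies (4), then $\Sigma$ is robustly safe [1, Theorem 1].
2. If $\Sigma$ is robustly safe and the complement of $X_u$ or of $X_o$ is bounded, then $\Sigma$ is uniformly robustly safe [1, Theorem 2].
3. If $F$ is continuous, $\operatorname{cl}(X_o)\cap\operatorname{cl}(X_u)=\emptyset$, and $\Sigma$ is robustly safe, then some $C^1$ candidate satisfies (4) [5, Theorem 2].

**Definition 2.** A *rate* is a continuous nonincreasing function $\omega:\mathbb R_{\ge0}\to(0,1]$.

Each margin $\epsilon$ defines the rate $\omega(r):=\min\{1,\min_{|x|\le r}\epsilon(x)\}$, and $\omega(|x|)$ is again a margin. It is therefore enough to study margins of this form.

Next, we introduce the closed set $G:=\mathbb R^n\setminus(\operatorname{int}(X_o)\cup\operatorname{int}(X_u))$, which lies between the initial and unsafe sets.

**Assumption 2.** There are a discrete additive subgroup $\Lambda\subset\mathbb R^n$ and $R>0$ such that:

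- $F(x+\lambda)=F(x)$ and $X_u+\lambda=X_u$ for all $x\in\mathbb R^n$ and $\lambda\in\Lambda$;
- either $X_o+\Lambda=X_o$ or $X_o\subset R\mathbb B$;
- $G\subset\Lambda+R\mathbb B$.

Both situations in item 2 of Proposition 1 satisfy Assumption 2 with $\Lambda=\{0\}$.

## 4 Motivation

**Example 1 (Pendulum under a speed limit).** Consider $\dot\theta=v$, $\dot v=-\sin\theta+\kappa(\theta,v)$, where the feedback $\kappa$ is locally Lipschitz and $2\pi$-periodic in $\theta$. Let $X_o$ be bounded and let $X_u:=\{|v|\ge v_{\max}\}$. The safe region is a strip, so item 2 of Proposition 1 does not apply. Assumption 2 holds with $\Lambda=2\pi\mathbb Z\times\{0\}$. A margin in the plane may decay as the pendulum winds, and then it does not pass to the cylinder. We would like to know how much decay is harmless.

**Example 2 (Fading disturbances).** When the perturbation comes from a converging estimator, it is natural to verify safety only for
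$$\dot x\in F(x)+\omega(t)\mathbb B,\qquad x(0)\in X_o. \tag{5}$$
Even if the safe region is bounded, safety of (5) need not imply robust safety. Adding the clock $t$ as a state gives a system that satisfies Assumption 2, so this is a special case of the same question.

## 5 Main Results

**Theorem 1.** Let $n\ge2$, let Assumptions 1 and 2 hold, and let $F$ be locally Lipschitz. There is $C>0$, depending only on $F$, $\Lambda$, and $R$, with the following property. If $\omega$ is a rate such that $\omega(|x|)$ is a margin, and if
$$\int_0^{r}\omega(s)^{n-1}\,ds>C \tag{6}$$
for some $r>0$, then the constant $\omega(r)/2$ is a margin. In particular, (3) implies uniform robust safety.

*Proof.* By periodicity, there are $M,L>0$ such that
$$F(x)\subset M\mathbb B,\qquad F(x)\subset F(x+v)+L|v|\mathbb B\qquad\forall x\in G+\mathbb B,\ \forall v\in\mathbb B.$$
Pick $a\in(0,1]$ such that $|\lambda|>3a$ for all nonzero $\lambda\in\Lambda$. We set
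$$D:=2M+4,\qquad r_k:=R+1+(k+1)D,\qquad \rho_k:=\frac{a\,\omega(r_k)}{2(L+1)}\qquad(k\ge0).$$
Let $\delta:=\omega(r)/2$, and suppose that a solution $\phi:[0,T]\to\mathbb R^n$ to $\Sigma_\delta$ goes from $X_o$ to $X_u$. We will shorten it into an unsafe solution for the margin $\omega(|x|)$.

*Step 1: Normalization.* The closed set $\{|x|_G\ge1\}$ is the disjoint union of two closed sets, one in $X_o$ and one in $X_u$. We discard the part of $\phi$ before its last visit to the first set, if there is one. We then discard the part after its first visit to the second set, if there is one. Now $\phi$ stays in $G+\mathbb B$, so $|\dot\phi|\le M+1$. After a translation by an element of $\Lambda$, which is needed only if $X_o\not\subset R\mathbb B$, we also have $|\phi(0)|\le R+1$.

*Step 2: Removing loops.* We define times $t_k$, starting from $t_0:=0$. The index $k$ is called *final* if
$$|\phi(t)-\phi(t_k+1)|<a\qquad\forall t\in[t_k+1,T-1],$$
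which includes the case of an empty interval. In that case we set $N:=k$ and $s_N:=T$, and we stop.

Otherwise, let $t_k'$ be the first time in that interval with $|\phi(t_k')-\phi(t_k+1)|=a$, and let $S_k:=\phi([t_k+1,t_k'])$. Let $t_{k+1}$ be the *last* time in $[t_k',T-1]$ at which $|\phi(t)|_{S_k+\Lambda}\le\rho_{k+1}$. We choose $s_k\in[t_k+1,t_k']$ and $\lambda_k\in\Lambda$ such that
$$v_{k+1}:=\phi(s_k)-\phi(t_{k+1})-\lambda_k\quad\text{satisfies}\quad|v_{k+1}|\le\rho_{k+1}.$$
Since $t_{k+1}>t_k+1$, a final index is reached.

*Step 3: Packing.* For $k<N$, let $A_k:=S_k+(\rho_{k+1}/2)\mathbb B$. If $k<j<N$, the choice of $t_{k+1}$ puts $S_j$ at distance more than $\rho_{k+1}\ge\rho_{j+1}$ from $S_k+\Lambda$. Hence the sets $A_k$ have disjoint images in $\mathbb R^n/\Lambda$. Each of them has diameter at most $3a$, so it is mapped injectively. All of them lie in $\Lambda+(R+2)\mathbb B$. Therefore
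$$\sum_{k<N}\operatorname{vol}(A_k)\le\operatorname{vol}((R+2)\mathbb B).$$
The arc $S_k$ meets every hyperplane that is orthogonal to its chord and lies between its endpoints. By Fubini's theorem, $\operatorname{vol}(A_k)\ge a\,\nu\,(\rho_{k+1}/2)^{n-1}$, where $\nu$ is the volume of the unit ball of $\mathbb R^{n-1}$.

It follows that $\sum_{k=1}^N\omega(r_k)^{n-1}\le C'$, where $C'$ depends only on $n$, $a$, $L$, and $R$. Since $\omega$ is nonincreasing and at most $1$,
$$\int_0^{r_N}\omega(s)^{n-1}ds\le r_1+DC'=:C.$$
Under (6) we obtain $r_N<r$, and thus $\delta\le\omega(r_k)/2$ for all $k\le N$.

*Step 4: Splicing.* Let $v_0:=0$ and $\mu_k:=\lambda_0+\dots+\lambda_{k-1}$, with $\mu_0:=0$. Define
$$\psi_k(t):=\phi(t)+\mu_k+\max\{0,\,1-(t-t_k)\}\,v_k,\qquad t\in[t_k,s_k].$$
We have $\psi_k(s_k)=\psi_{k+1}(t_{k+1})$, so these arcs concatenate into a curve $\psi$ starting at $\phi(0)\in X_o$. If $N\ge1$, then $t_N\le T-1$. Hence, in all cases, $\psi$ ends at $\phi(T)+\mu_N\in X_u$.

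Each arc $\psi_k$ stays within distance $1+2(M+1)+a\le D$ of its starting point, so $|\psi_k|\le r_k$. Finally, for almost all $t$,
$$\dot\psi_k\in F(\psi_k)+\big(\delta+(L+1)\rho_k\big)\mathbb B\subset F(\psi_k)+\omega(r_k)\mathbb B\subset F(\psi_k)+\omega(|\psi_k|)\mathbb B.$$
This contradicts the assumption that $\omega(|x|)$ is a margin. ∎

In Example 1, any margin of the form $c/(1+|x|)$ therefore guarantees a constant one.

**Remark 1.** Periodicity cannot simply be dropped. For any locally Lipschitz rate $\omega$ tending to zero, consider $\dot x_1=0$, $\dot x_2=-2\omega(|x_1|)$, with $X_o=\{x_2\le0\}$ and $X_u=\{x_2\ge1\}$. This system has the margin $\omega(|x|)$ and no constant margin.

Conditions C24 and C25 of [1, Theorem 2] require $\langle\zeta,-\eta\rangle/|\zeta|$ to have a positive infimum over $\partial K$. The next result allows this infimum to be zero.

**Corollary 1.** Under the hypotheses of Theorem 1 on $(F,X_o,X_u)$, let $\omega$ be a rate satisfying (3). If a locally Lipschitz candidate $B$, not necessarily periodic, satisfies
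$$\langle\zeta,\eta\rangle<-\omega(|x|)\,|\zeta|\qquad\forall x\in\partial K,\ \forall\zeta\in\partial_CB(x),\ \forall\eta\in F(x), \tag{7}$$
then $\Sigma$ is uniformly robustly safe.

*Proof.* The map $F(x)+\omega(|x|)\mathbb B$ satisfies Assumption 1 and (4). By item 1 of Proposition 1, $\omega(|x|)$ is a margin for $\Sigma$, and Theorem 1 applies. ∎

We now return to Example 2.

**Corollary 2.** Let $n\geq1$, let $F$ be locally Lipschitz and satisfy Assumption 1, and let $\mathbb R^n\setminus X_u$ be bounded. Suppose that no solution to (5) reaches $X_u$, for some rate $\omega$ with $\int_0^\infty\omega^n=\infty$. Then $\Sigma$ is uniformly robustly safe. If also $\operatorname{cl}(X_o)\cap\operatorname{cl}(X_u)=\emptyset$, then some $C^1$ candidate satisfies (4).

*Proof.* In $\mathbb R^{n+1}$, consider $\dot s=1$, $\dot x\in F(x)$, with the sets $\{0\}\times X_o$ and $\mathbb R\times X_u$. Assumption 2 holds with $\Lambda=\mathbb Z\times\{0\}$.

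Let $\tilde\omega(r):=\min\{1/2,\omega(2r)\}$. Under perturbations bounded by $\tilde\omega(|(s,x)|)$, we have $s(t)\ge t/2$, so $x(t)$ solves (5). Hence $\tilde\omega(|(s,x)|)$ is a margin, and $\int_0^\infty\tilde\omega^n=\infty$. Theorem 1 gives a constant margin for the extended system, which is also a margin for $\Sigma$. The last claim follows from item 3 of Proposition 1. ∎

## 6 Counterexamples

In this section, $m:=n-1$ and $x=(s,y)\in\mathbb R\times\mathbb R^m$. All the systems below satisfy Assumptions 1 and 2 with $\Lambda=\mathbb Z\times\{0\}$, after enlarging $R$ in Assumption 2 if necessary.

### 6.1 The integral test is exact

**Theorem 2.** Let $\omega$ be a rate, and suppose that one of the following holds:

- **(a)** $n\ge2$ and $\int_0^\infty\omega^{n-1}<\infty$;
- **(b)** $n\ge3$ and $\omega(r)\to0$ as $r\to\infty$.

Then there are $y_o\in\mathbb R^m$, $R>|y_o|$, $c>0$, and a compactly supported vector field $g$ on $\mathbb R^m$, of class $C^1$ under (a) and continuous under (b), with the following property. The system
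$$\dot s=1,\quad\dot y=g(y),\qquad X_o:=\mathbb R\times\{y_o\},\quad X_u:=\mathbb R\times\{|y|\ge R\}, \tag{8}$$
has the margin $c\,\omega(|s|)$, and hence the margin $c\,\omega(|x|)$, but it is not uniformly robustly safe.

The idea is to enclose $y_o$ by a wall and to thread a curve of equilibria through a hole in that wall. The curve is repelling inside the wall and attracting outside, and its strength tends to zero at both ends. An unsafe solution needs one push to get onto the curve and another to get off. The curve is too long for a decaying margin to supply both.

*Proof.* If $n=2$, take $g=0$, $y_o=0$, and $R=1$. For $c\le1/2$ we have $\dot s\ge1/2$, so $y$ varies by at most $4c\int_0^\infty\omega$. This is less than $1$ for small $c$, while any constant perturbation drives $y$ to $1$.

From now on, $m\ge2$. Let $\tau(w):=\inf\{r\ge0:\omega(r)\le w\}$. Lemma 1 in the Appendix provides integers $N_j\ge1$ and numbers $w_j\in(0,1]$, for $j\ge0$, such that
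$$\frac{w_j}4\le w_{j+1}\le w_j,\qquad w_j\to0,\qquad\sum_jN_j2^{-j}<\infty,\qquad\frac{w_j\,\tau(w_j)}{N_j2^{j(m-2)}}\to0. \tag{9}$$
Under (a), it also gives $2^jw_j\to0$.

*Step 1: The curve.* Write $y=(y_1,y')$ with $y'\in\mathbb R^{m-1}$. Let $H_0:=1$, $H_{j+1}:=H_j+2N_j2^{-j}$, and $H:=\lim H_j<\infty$. Let $\pi_j$ be a path that starts at $0$ and visits each point of $(2^{-j}\mathbb Z\cap[0,1])^{m-1}$ exactly once, by steps of length $2^{-j}$.

Our curve begins with the edge from the origin to $(1,0)$, which we count in level $0$. Level $j$ goes from $(H_j,0)$ to $(H_{j+1},0)$ by repeating the following $N_j$ times: move $y'$ along $\pi_j$, increase $y_1$ by $2^{-j}$, move $y'$ back along $\pi_j$, and increase $y_1$ by $2^{-j}$. The total length of level $j$ is
$$L_j\ge N_j2^{j(m-2)}\ge1.$$

Denote the successive edges by $E_1,E_2,\dots$, and let $E_{-i}:=-E_i$, with the same level as $E_i$. An edge $E_i$ of level $j$ has length $\ell_i=2^{-j}$. Let $V_i:=E_i+(\ell_i/8)\mathbb B$.

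If $i\ge1$ and $k\ge i+2$, then $E_i$ and $E_k$ are at distance at least $\ell_i/2$. Indeed, if their levels differ by at most one, they are disjoint unions of edges of the grid $(\ell_i/2)\mathbb Z^m$. Otherwise, their first coordinates differ by at least $\ell_i$. Thus
$$\operatorname{dist}(V_i,V_k)\ge\ell_i/4\qquad(i\ge1,\ k\ge i+2). \tag{10}$$

The family $\{V_i\}$ is locally finite outside $Z:=Z^+\cup Z^-$, where $Z^+:=\{H\}\times[0,1]^{m-1}$ and $Z^-:=-Z^+$. Since $H-H_{j+1}\ge2^{-j}$, we also have
$$V_i\subset\{|y_1|\le H-\ell_i/2\}. \tag{11}$$

*Step 2: The vector field.* Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals $1$ near $E_1$ and is supported in $V_1$. For $i\ne0$, let $\Phi_i$ be a similarity mapping $E_1$ onto $E_i$, whose linear part is $\ell_i$ times a signed permutation matrix. Set $\chi_i:=\chi\circ\Phi_i^{-1}$.

Consider the boxes
$$Q^-:=[-H-1,-\tfrac34]\times[-2,2]^{m-1},\qquad Q^+:=[-H-2,\tfrac34]\times[-3,3]^{m-1}.$$
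Choose a smooth $\sigma:\mathbb R^m\to[-1,1]$ that equals $-1$ on $Q^-$ and $1$ outside $Q^+$. The sets $Z^-$ and $V_{-i}$, $i\ge2$, lie in $\operatorname{int}(Q^-)$. The sets $Z^+$ and $V_i$, $i\ge2$, do not meet $Q^+$.

With $j(i)$ the level of $E_i$, we define on $\mathbb R^m\setminus Z$ the smooth functions
$$u:=\sigma\prod_{i\neq0}(1-\chi_i),\qquad W:=1-\sigma^2+\sum_{i\neq0}w_{j(i)}\ell_i\chi_i,\qquad g:=-W\nabla u.$$
We set $g:=0$ on $Z$. The field $g$ vanishes outside the union of the sets $V_i$, $|i|\ge3$, and the compact set
$$V_*:=(Q^+\setminus\operatorname{int}(Q^-))\cup V_1\cup V_{-1}\cup V_2\cup V_{-2},$$
which does not meet $Z$.

Let $|i|\ge3$. Near $V_i$, the function $\sigma$ is constant, and only $\chi_{i-1},\chi_i,\chi_{i+1}$ can be nonzero. Consecutive edges have only finitely many relative positions up to similarity. Hence, near $V_1$, the function $u\circ\Phi_i$ coincides up to sign with one of finitely many smooth functions $h_1,\dots,h_p$. Using (9), we obtain a constant $C_1$ such that
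$$|g|\le C_1w_{j(i)},\qquad|Dg|\le C_1w_{j(i)}/\ell_i\qquad\text{on }V_i,\ |i|\ge3. \tag{12}$$
So $g$ is continuous. Under (a), we have $w_{j(i)}/\ell_i\to0$. Then (11) and (12) show that $g$ is differentiable at the points of $Z$ with derivative zero, and that $Dg$ is continuous. Thus $g$ is $C^1$.

By Sard's theorem, some $a\in(0,1)$ is a regular value of $u$, $-u$, and $h_1,\dots,h_p$. The set $\{|u|=a\}$ lies in the union of $V_*$ and the $V_i$, $|i|\ge3$, and $W>0$ on it. On its intersection with such a $V_i$, the quantity $\ell_i|\nabla u|$ is bounded below independently of $i$. Moreover, $\sum_k\chi_k\ge1-a$ there, so $W\ge(1-a)w_{j(i)}\ell_i/8$. Hence there is $c_1\in(0,1]$ such that
$$|g|\ge c_1w_{j(i)}\ \text{ on }V_i\cap\{|u|=a\},\ |i|\geq3,\qquad|g|\ge c_1\ \text{ on }V_*\cap\{|u|=a\}. \tag{13}$$

Let $y_o:=(-H-\frac12,0)$. Take $R$ so large that $Q^+$, $Z$, and all the $V_i$ lie in $\{|y|<R\}$. Then $u(y_o)=\sigma(y_o)=-1$, and $u=\sigma=1$ on $\{|y|\ge R\}$.

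*Step 3: There is no constant margin.* The function $u$ vanishes near every edge, so $g=0$ on all edges. By (11), $g$ also vanishes on the segments from $y_o$ to $(-H,0)$ and from $(H,0)$ to $(R,0)$.

Let $\delta>0$. Go straight from $y_o$ to $(-H_j,0)$, follow the edges to $(H_j,0)$, and go straight to $(R,0)$. By continuity, $|g|\le\delta/2$ along this path when $j$ is large. Traversing it at speed $\delta/2$ gives an unsafe solution to $\Sigma_\delta$.

*Step 4: Trapping.* The sets $Y^+:=Z^+\cup\{u\ge a\}$ and $Y^-:=Z^-\cup\{u\le-a\}$ are closed. We claim that, for small $c>0$ and for either choice of sign, no solution to
$$\dot y\in\pm g(y)+c\,\omega(t/2)\mathbb B,\qquad\sigma(y(0))=0, \tag{14}$$
reaches $Y^\pm$.

Let $\kappa:=1/(4C_1+4)$. By (9), there is $j_o\ge1$ such that $\kappa L_j/(2w_j)\ge\tau(w_j)$ for all $j\ge j_o$. We fix $c:=c_1w_{j_o}/8$.

Take the sign $+$, and suppose that $T>0$ is the first time at which $y(T)\in Y^+$. Let $U_1:=Q^+\cup V_1$, and let $U_i:=V_i$ for $i\ge2$. These closed sets meet only when their indices are equal or consecutive. The solution starts in $U_1\setminus U_2$. It stays in $\bigcup_iU_i$ on $[0,T)$, because $u=1$ at every other point outside $Z^+$. We prove by induction on $j$ that
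$$t\le T,\quad y(t)\in V_i,\quad i\ge3,\quad j(i)=j\quad\Longrightarrow\quad c\,\omega(t/2)\le c_1w_j/2. \tag{15}$$

For $j\le j_o$, this follows from the choice of $c$. Assume (15) for some $j\ge j_o$, and let $y(t)\in V_i$ with $i>0$, $j(i)>j$, and $t\le T$. On $[0,t]$ the solution avoids $Z^+$, so it meets only finitely many of the sets $U_k$.

For each positive $k$ of level $j$, we have $k\ge3$. By connectedness, the solution passes from $V_{k-1}$ to $V_{k+1}$ during an open time interval spent in $V_k\setminus(V_{k-1}\cup V_{k+1})$. These intervals are disjoint. On each of them the speed is at most $(C_1+1)w_j$, by (12) and (15). The distance covered is at least $\ell_k/4$, by (10). Summing over $k$ gives
$$t\ge\kappa L_j/w_j. \tag{16}$$
Hence $t/2\ge\tau(w_j)$, and so $c\,\omega(t/2)\le cw_j\le4cw_{j+1}\le c_1w_{j+1}/2$. This completes the induction.

If $y(T)\in Z^+$, then the solution visits sets $V_i$ of arbitrarily high level before time $T$. By (16), $T\ge\kappa/w_j$ for all large $j$, which is impossible. Therefore $u(y(T))=a$.

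By (13), (15), and $c\le c_1/8$, we have $c\,\omega(T/2)<|g(y(T))|$. Since $g=-W\nabla u$, for almost all $t$ close to $T$,
$$\frac d{dt}u(y(t))\le-|\nabla u(y(t))|\,\big(|g(y(t))|-c\,\omega(t/2)\big)<0.$$
This contradicts the fact that $u(y(t))<a$ just before $T$.

For the sign $-$, we repeat the argument with $-u$ and $Z^-$ in place of $u$ and $Z^+$. The sets to be used are $U_1:=(\mathbb R^m\setminus\operatorname{int}(Q^-))\cup V_{-1}$ and $U_i:=V_{-i}$ for $i\ge2$. The claim follows.

*Step 5: The margin.* Let $\epsilon(x):=c\,\omega(|s|)\le1/2$, and suppose that a solution to $\Sigma_\epsilon$ goes from $X_o$ to $X_u$. Then $\dot s\ge1/2$, and $\sigma(y(t_*))=0$ at some time $t_*$.

If $s(t_*)\ge0$, then $|s(t_*+t)|\ge t/2$. So $y(t_*+\cdot)$ solves (14) with the sign $+$, and it reaches $\{|y|\ge R\}\subset Y^+$. If $s(t_*)\le0$, then $|s(t_*-t)|\ge t/2$. So $y(t_*-\cdot)$ solves (14) with the sign $-$, and it reaches $y_o\in Y^-$. Both cases contradict Step 4. ∎

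The two corollaries of Section 5 are exact as well.

**Corollary 3.** Let $\omega$ be a rate.

1. If $n\ge2$ and $\int_0^\infty\omega^{n-1}<\infty$, there is a $C^1$ system satisfying Assumption 2 that is not uniformly robustly safe, although a $C^1$ candidate satisfies (7) with a positive multiple of $\omega$.
2. If $n\ge1$ and $\int_0^\infty\omega^n<\infty$, there is a $C^1$ system in $\mathbb R^n$, with a bounded safe region, that is not robustly safe, although (5) is safe with a positive multiple of $\omega$.

*Proof.* For item 1, let $F$ be the field in (8). The continuous map $F(x)+\frac c2\omega(|x|)\mathbb B$ defines a robustly safe system. Item 3 of Proposition 1, applied to this map, gives (7) with $c\omega/2$.

For item 2, apply Theorem 2(a) in dimension $n+1$, and take $\dot y=g(y)$ with the sets $\{y_o\}$ and $\{|y|\ge R\}$. Setting $s=t$ shows that (5) is safe with $c\omega$. This system has no constant margin, so it is not robustly safe by item 2 of Proposition 1. ∎

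### 6.2 Smooth systems

The field in Theorem 2 has structure at arbitrarily small scales, which limits its regularity. One might therefore expect smooth systems to have a threshold that does not depend on the dimension. The next result rules this out.

**Theorem 3.** Let $n\ge3$ and $\alpha>1/(n-2)$. There are $y_o\in\mathbb R^m$, $R>|y_o|$, $c>0$, and a $C^\infty$ map $g(s,y)$, $1$-periodic in $s$ and zero for large $|y|$, such that
$$\dot s=1,\quad\dot y=g(s,y),\qquad X_o:=\{(0,y_o)\},\quad X_u:=\mathbb R\times\{|y|\ge R\},$$
has the margin $c(1+|x|)^{-\alpha}$ but is not uniformly robustly safe.

The period map will run a counter whose digits are stored at ever finer scales in $n-2$ coordinates. The remaining coordinate serves to unpack these digits, so that accumulated errors can be contracted at a fixed scale.

*Proof.* Let $q:=n-2$. Choose an integer $b\ge2$ so large that $\beta:=2b+1<b^{\alpha q}$.

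*Step 1: The counter.* The counter has $q$ data stacks and one scratch stack, so $m$ stacks in all. Each stack holds a word in the digits $0,\dots,b-1$, written top first and ended by a marker $\#$. The states are $\mathsf I_i,\mathsf J_i,\mathsf O_i,\mathsf P_i,\mathsf Q_i$ for $1\le i\le q$.

A rule $(\mathsf p;\xi,\eta)\to(\mathsf p';\xi',\eta')$, where $\mathsf p$ has index $i$, replaces the prefix $\xi$ of data stack $i$ by $\xi'$ and the prefix $\eta$ of the scratch stack by $\eta'$. Below, a dot is the empty prefix, $d$ is a digit, and $\mathsf P_{q+1}:=\mathsf I_1$.

| Task | Rules |
|---|---|
| Add one | $(\mathsf I_i;b-1,\cdot)\to(\mathsf I_i;\cdot,0)$; $\ (\mathsf I_i;d,\cdot)\to(\mathsf J_i;d+1,\cdot)$ for $d<b-1$; $\ (\mathsf I_i;\#,\cdot)\to(\mathsf O_i;\#,\cdot)$ |
| Return without carry | $(\mathsf J_i;\cdot,0)\to(\mathsf J_i;0,\cdot)$; $\ (\mathsf J_i;\cdot,\#)\to(\mathsf P_1;\cdot,\#)$ |
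| Return with carry | $(\mathsf O_i;\cdot,0)\to(\mathsf O_i;0,\cdot)$; $\ (\mathsf O_i;\cdot,\#)\to(\mathsf I_{i+1};\cdot,\#)$ for $i<q$ |
| Overflow | $(\mathsf O_q;\cdot,\#)\to(\mathsf P_1;\cdot,\#)$, also pushing $0$ on every data stack |
| Unpack | $(\mathsf P_i;d,\cdot)\to(\mathsf P_i;\cdot,d)$; $\ (\mathsf P_i;\#,\cdot)\to(\mathsf Q_i;\#,\cdot)$ |
| Repack | $(\mathsf Q_i;\cdot,d)\to(\mathsf Q_i;d,\cdot)$; $\ (\mathsf Q_i;\cdot,\#)\to(\mathsf P_{i+1};\cdot,\#)$ |

The counter starts in state $\mathsf I_1$, with $0\#$ on each data stack and $\#$ on the scratch stack. A *round* runs from one visit to $\mathsf I_1$ with an empty scratch stack to the next such visit.

Suppose that each data stack holds $k$ digits at the start of a round. The round adds one to the $qk$-digit number that they form or, on overflow, replaces it by $q(k+1)$ zeros. It then unpacks and repacks each data stack. We call the $b^{qk}$ rounds that start with $k$ digits per stack *epoch $k$*. The run never stops, and in epoch $k$ the following hold.

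- Every stack has at most $k+1$ digits.
- A round takes at most $10qk$ steps, and it reads the marker of every stack at least once.
- The step index $t$, counted from $0$, satisfies $1+t\ge b^{q(k-1)}$.

*Step 2: Encoding.* Identify $\#$ with the number $b$, and let $\theta_d(z):=(2d+z)/\beta$ for $0\le d\le b$. The intervals $\theta_d([0,1])$ are disjoint subsets of $[0,1]$, and none of them meets $J:=[\frac4{3\beta},\frac5{3\beta}]$. For a word $\xi=d_1\cdots d_k$, let $\theta_\xi:=\theta_{d_1}\circ\dots\circ\theta_{d_k}$. The empty word gives the identity.

Assign pairwise disjoint cubes $y_{\mathsf p}+[0,1]^m$ to the states. The point
$$y_{\mathsf p}+\big(\theta_{\xi_1}(z_1),\dots,\theta_{\xi_m}(z_m)\big),\qquad z\in[0,1]^m,$$
encodes the state $\mathsf p$ and the stack contents $\xi_1,\dots,\xi_m$, markers included, with *residual* $z$. Let $y_o$ encode the initial configuration with residual $(\frac12,\dots,\frac12)$.

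For each rule $\varrho$, choose an increasing affine map $\gamma_\varrho:[0,1]\to[\frac13,\frac23]$, in such a way that these maps have pairwise disjoint images. If $\varrho$ reads the state $\mathsf p$ and the prefixes $\xi_1,\dots,\xi_m$, its domain is the box $D_\varrho:=y_{\mathsf p}+\prod_l\theta_{\xi_l}([0,1])$.

We define an affine map $f_\varrho$ from $D_\varrho$ into the cube of the new state. In coordinate $l$ it acts by $\theta_{\xi_l'}\circ\theta_{\xi_l}^{-1}$, where $\xi_l'$ is the new prefix. The exception is $\xi_l=\xi'_l=\#$, where it acts by $\theta_\#\circ\gamma_\varrho\circ\theta_\#^{-1}$. Thus $f_\varrho$ executes the rule. It leaves the residuals unchanged, except that reading a marker resets the corresponding residual into $[\frac13,\frac23]$.

The boxes $D_\varrho$ are pairwise disjoint, because two rules with the same state read different symbols from a common stack. Their images are also pairwise disjoint. Indeed, the rules entering $\mathsf J_i$, $\mathsf O_i$, or $\mathsf Q_i$ write distinct symbols on data stack $i$. Any two rules entering $\mathsf I_i$, or entering $\mathsf P_i$, either write distinct symbols on the scratch stack or both write $\#$ there. In the latter case the maps $\gamma_\varrho$ separate their images.

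Finally, the box $E:=y_{\mathsf P_1}+J\times[0,1]^{m-1}$ meets no $D_\varrho$.

*Step 3: The vector field.* Take $R$ such that all the cubes lie in $\{|y|<R-1\}$. We apply Lemma 2 in the Appendix twice.

For $s\in[0,\frac12]$, we use a field supported in the connected open set $\mathbb R^m\setminus\bigcup_\varrho D_\varrho$ that carries $E$ into $\{|y|>R\}$. For $s\in[\frac12,1]$, we use a field supported in $\{|y|<R-1\}$ that realizes all the maps $f_\varrho$. Extending periodically gives a smooth $g$.

Its period map $f$ equals $f_\varrho$ on $D_\varrho$, and the arcs starting in $D_\varrho$ stay in $\{|y|<R-1\}$ during that period. The arcs starting in $E$ reach $\{|y|>R\}$.

*Step 4: The margin.* Let $\epsilon(x):=c(1+|x|)^{-\alpha}$ with $c\le1/2$. Along a solution to $\Sigma_\epsilon$ from $X_o$, we have $\dot s\ge1/2$, so we may use $s$ as the time. Then
$$|dy/ds-g(s,y)|\le2(1+\sup|g|)\,c\,(1+s)^{-\alpha}.$$
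By Grönwall's inequality, on each interval $[t,t+1]$ with $t$ an integer, the solution stays within $C_2c(1+t)^{-\alpha}$ of the unperturbed arc starting at $y(t)$. Here $C_2$ depends only on $g$.

Suppose that $y(t)$ encodes the correct configuration in epoch $k$. The error in the next step changes each residual by at most $\beta^{k+2}C_2c\,b^{-\alpha q(k-1)}$. Over one round, these changes add up to at most
$$10qk\,\beta^{k+2}\,b^{-\alpha q(k-1)}\,C_2c.$$
Since $\beta<b^{\alpha q}$, we can choose $c$ so that this is at most $1/8$ for every $k$, and so that $C_2c<1$.

Every residual is reset in every round. By induction, it stays within $1/4$ of $[\frac13,\frac23]$, and hence in $[0,1]$. So $y(t)$ encodes the correct configuration at every integer $t$, and $|y(s)|<R$ for all $s$. Thus $\epsilon$ is a margin.

*Step 5: There is no constant margin.* Follow the unperturbed solution until it first enters state $\mathsf P_1$ in epoch $k$. Data stack $1$ then holds a word $\xi\#$, where $\xi$ has at least $k$ digits. Move the first coordinate, relative to the cube, to a point of $\theta_\xi(J)$. This displacement has size at most $\beta^{-k}$.

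Spreading it linearly over the preceding period requires a perturbation of size at most $(1+L)\beta^{-k}$, where $L$ is a Lipschitz constant of $g$. With no further perturbation, the unpacking rules now remove the digits of $\xi$ and bring the solution into $E$. It reaches $X_u$ during the next period. Since $k$ is arbitrary, no constant is a margin. ∎

## 7 Conclusion

For locally Lipschitz systems satisfying Assumptions 1 and 2, a margin $\omega(|x|)$ forces uniform robust safety whenever $\int_0^\infty\omega^{n-1}$ diverges, and no weaker condition on the rate does so, even for $C^1$ systems. This determines how far the passage from robust to uniform robust safety in [1] extends within this class. It also gives the exact rate at which a fading disturbance is as demanding as a persistent one.

For $C^\infty$ systems the test remains exact when $n=2$. When $n\geq3$, we have shown only that the critical exponent lies in $[1/(n-1),\,1/(n-2)]$. Its exact value, and the case of analytic systems, remain open.

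## Appendix

**Lemma 1.** Let $m\ge2$, let $\omega$ be a rate tending to zero, and let $\tau(w):=\inf\{r\ge0:\omega(r)\le w\}$. There are integers $N_j\ge1$ and numbers $w_j\in(0,1]$ satisfying (9). If $\int_0^\infty\omega^m<\infty$, they can be chosen so that $2^jw_j\to0$.

*Proof.* For the first claim, choose integers $0=j_0<j_1<\cdots$ with $j_k\ge\tau(2^{-k})$ for $k\ge1$. Let $w_j:=2^{-k}$ for $j_k\le j<j_{k+1}$, and let $N_j:=j+1$. Then $\tau(w_j)\le N_j$ for $j\ge j_1$, and (9) follows.

Now assume that $\int_0^\infty\omega^m<\infty$. Since $\tau(w)$ is the measure of $\{\omega>w\}$,
$$\int_0^\infty\omega(r)^m\,dr=m\int_0^\infty\tau(w)\,w^{m-1}\,dw.$$
As $\tau$ is nonincreasing, the series $\sum_j2^{-jm}\tau(2^{-k-j})$ converges for every fixed $k$. Choose integers $0=j_0<j_1<\cdots$ such that its tail over $j\ge j_k$ is at most $2^{-k}$, for each $k\ge1$. For $j_k\le j<j_{k+1}$, set
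$$w_j:=2^{-k-j},\qquad a_j:=2^{-jm}\tau(w_j),\qquad N_j:=1+\lceil2^ja_j\rceil.$$
Then $w_j/4\le w_{j+1}\le w_j$ and $2^jw_j\to0$. Also $\sum_ja_j<\infty$, so $\sum_jN_j2^{-j}<\infty$. Finally, $N_j2^{j(m-2)}\ge2^{-j}\tau(w_j)$, so the last quotient in (9) is at most $2^jw_j$. ∎

**Lemma 2.** Let $U\subset\mathbb R^m$, $m\ge2$, be open and connected. Let $D_1,\dots,D_p\subset U$ be pairwise disjoint boxes. Let $f_1,\dots,f_p$ be affine maps with positive diagonal linear parts, such that the boxes $f_l(D_l)$ are pairwise disjoint and lie in $U$. Then there is a smooth time-dependent vector field, compactly supported in $(0,1)\times U$, whose time-one map equals $f_l$ on each $D_l$.

*Proof.* First shrink each $D_l$ about its center. The space of $p$ distinct labeled points of $U$ is connected, since $m\ge2$. We can therefore move the centers to those of the boxes $f_l(D_l)$ along smooth paths that never collide. If the shrunken boxes are small enough, they remain disjoint and inside $U$ when translated along these paths. Last, dilate each of them along the axes until it fills $f_l(D_l)$.

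After a change of time, we obtain smooth families of invertible affine maps $f_l^s$, constant near $s=0$ and $s=1$, that join the identity to $f_l$. Their traces $\{(s,y):y\in f_l^s(D_l)\}$ are disjoint compact subsets of $[0,1]\times U$. Multiply the velocity field of each family by a smooth cutoff that equals $1$ on its own trace, vanishes on the other traces, and has compact support in $[0,1]\times U$. The sum of these fields has the required properties. ∎
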